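# Smoothness, Degeneracy, and the Limits of Stability in Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz stability of optimal controls is examined when uniform independence of the active constraint gradients is weakened to an interior point condition. For each $k\ge2$ we construct a strongly convex problem, with two controls, two $C^k$ constraints, and a scalar parameter, whose optimal control is Lipschitz stable in $L^r$, $r>k$, at no parameter value. Its Hölder exponent in $L^\infty$ nowhere exceeds $k/(k+1)$. These thresholds are exact for problems with a free terminal state, $C^2$ cost and dynamics, a continuous reference control, and coercivity that is uniform over approximate multipliers. For such problems, at almost every nearby parameter value, the control is Lipschitz stable in $L^r$ for $r<k$ and Hölder stable in $L^\infty$ with every exponent below $k/(k+1)$. In this class, Lipschitz stability in $L^\infty$ holds almost everywhere for analytic constraints, but can fail everywhere for $C^\infty$ constraints.

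**Key Words.** Stability, Control constraints, Interior point condition, Hölder exponents, Near-critical values.

**AMS Classification.** 49K40, 90C31.

## 1. Introduction

This paper concerns the role of the independence hypothesis in the stability theory of Dontchev, Hager, Poore, and Yang [3]. Their Corollary 2 assumes controllability, coercivity, and uniform independence of the gradients of the nearly active control constraints. For data depending smoothly on a parameter $p$, it gives $\|u_q-u_p\|_{L^\infty}=O(|q-p|)$ for the optimal controls. A remark at the end of their Section 3 notes that, for sufficiency, an interior point condition can replace independence. We determine how much stability survives this replacement.

Independence is not needed when the control set is convex and does not move with the parameter [1]. It is necessary when the multipliers must also be Lipschitz stable under all perturbations [4], and it is assumed in the subregularity theorem for inequality control constraints presented in the survey [9]. In finite dimensions, Robinson [12] showed that an interior point condition does not make the solution of a strongly convex program locally Lipschitz. Nevertheless, the solution is Hölder continuous with exponent $\frac12$ [7], and the estimate $O(|q-p|)$ holds at *every* fixed $p$ (see [12] and [11]). We call this last property Lipschitz stability at $p$.

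In Section 2 we formulate the assumptions and derive preliminary estimates, including Lipschitz stability in $L^2$ at almost every parameter. The mechanism there is the semiconvexity used by Ross and Witt Nyström [13], who proved that certain finite-dimensional argmin functions are Lipschitz stable almost everywhere.

Section 3 contains the lower bounds. Define

$$\gamma(k,r)=\frac{k}{k+1}\Big(1+\frac1r\Big),$$

so that $\gamma(k,r)<1$ exactly when $r>k$. We construct a strongly convex $C^k$ problem whose Hölder exponent in $L^r$ is at most $\gamma(k,r)$ at every parameter value. We also construct a $C^\infty$ problem that is nowhere Lipschitz stable in $L^\infty$. In both examples the active gradients are independent at all times but one.

In Sections 4 and 5 we prove that, under the assumptions of Section 2, these examples are the worst possible. At almost every parameter, every exponent below $\min\{1,\gamma(k,r)\}$ is valid, and the exponent 1 is valid for $r<k$. The thresholds do not depend on the number of states, controls, or constraints. The proof applies Yomdin's method for near-critical values [15] repeatedly, at scales determined by the singular values of the active gradients. The passage from one $L^r$-norm to another uses Lipschitz continuity in time, as in the work of Dontchev and Hager on state constraints [2]. In contrast to genericity results such as [8], the data are not modified, and independence may fail for every parameter.

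The upper bounds do not cover terminal constraints. We also leave open whether the limiting exponent itself is attained when $r\ge k\ge3$.

## 2. The Optimal Control Problem

For a scalar parameter $p$, consider the problem

$$\begin{aligned}&\text{minimize}\quad \Psi(x(1),p)+\int_0^1\varphi(x(t),u(t),p)\,dt\\&\text{subject to}\quad \dot x=f(x,u,p),\quad g(u,p)\le0\quad\text{a.e.},\\&\qquad\qquad\quad x(0)=x^0,\quad x\in W^{1,\infty},\quad u\in L^\infty,\end{aligned}\tag{1}$$

where $x(t)\in R^n$, $u(t)\in R^m$, and $g$ has $l$ components. The functions $\Psi,\varphi,f$ are $C^2$, and $g$ is $C^k$ for an integer $k\ge2$, jointly in their arguments. We write $\|\cdot\|_r$ for the $L^r$-norm, $\mu$ for Lebesgue measure, and $C$ for a generic constant.

With $H=\varphi+\lambda^Tf$, an *extremal* is a solution of

$$\dot x=f,\qquad x(0)=x^0,\qquad \dot\lambda^T=-\nabla_xH,\tag{2}$$

$$\lambda(1)^T=\nabla_x\Psi(x(1),p),\tag{3}$$

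$$\nabla_uH+\nu^T\nabla_ug=0,\qquad \nu\ge0,\qquad g\le0,\qquad\nu^Tg=0.\tag{4}$$

Fix an extremal $(x_*,u_*,\lambda_*,\nu_*)$ for $p=p_*$ with $u_*$ continuous. A subscript $*$ indicates evaluation along it. The nearly active constraints, the approximate multipliers, and the strongly active constraints are

$$\begin{aligned}A_\varepsilon(t)&=\{i:\ g^i_*(t)\ge-\varepsilon\},\\N_\varepsilon(t)&=\{\nu\ge0:\ \nu^i=0\text{ for }i\notin A_\varepsilon(t),\ |\nabla_uH_*(t)+\nu^T\nabla_ug_*(t)|\le\varepsilon\},\\J_\varepsilon(t)&=\{i:\ \nu^i>\varepsilon\text{ for all }\nu\in N_\varepsilon(t)\}.\end{aligned}$$

We make two assumptions.

**Interior Point.** For each $t\in[0,1]$ there is a $v$ with $\nabla_ug_*^i(t)v<0$ for all $i\in A_0(t)$.

**Coercivity.** There are $\varepsilon,\alpha>0$ and $\kappa\ge0$ for which the forms

$$Q_t^\nu(z)=z^T\nabla^2_{zz}(H+\nu^Tg)_*(t)z+\kappa\sum_{i\in J_\varepsilon(t)}|\nabla_ug^i_*(t)u|^2,\qquad z=(x,u),$$

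have the following properties. For each bounded measurable selection $\nu$ of $N_\varepsilon$, and each solution of $\dot x=\nabla_xf_*x+\nabla_uf_*u$, $x(0)=0$,

$$x(1)^T\nabla_{xx}^2\Psi_*x(1)+\int_0^1Q_t^{\nu(t)}(x(t),u(t))\,dt\ge\alpha\|u\|_2^2.\tag{5}$$

In addition, for almost every $t$,

$$Q_t^\nu(0,v)\ge\alpha|v|^2\qquad\text{for all }\nu\in N_\varepsilon(t),\ v\in R^m.\tag{6}$$

For problem (1) with continuous $u_*$, these assumptions follow from those of [3, Corollary 2]. Indeed, uniform independence for $A_\varepsilon$ gives the Interior Point Assumption and places $N_{\varepsilon'}(t)$ within $C\varepsilon'$ of $\nu_*(t)$. For small $\varepsilon'$, the set $J_{\varepsilon'}(t)$ then contains each $i$ with $\nu_*^i(t)>\varepsilon$. A large $\kappa$ converts the null space conditions of [3, Lemma 2] into (5) and (6).

Put $\xi=(x,\lambda)$, $w=(u,p)$, and $\pi=\nu^T\partial_pg(w)$. A tuple of vectors $(\xi,u,\nu,p)$ satisfying (4) is a *stationary point*. It is *$\rho$-close at $t$* if $(\xi,u,p)$ is within $\rho$ of $(\xi_*(t),u_*(t),p_*)$. Below, $\Delta$ denotes a difference, and $o(1)$ denotes a quantity that tends to zero with $\rho$, uniformly in $t$.

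**Lemma 1.** *If $\rho$ is small, then any two stationary points that are $\rho$-close at the same $t$ have multipliers in $N_\varepsilon(t)$, bounded by $C$, and satisfy*

$$\tfrac\alpha2|\Delta u|^2\le\Delta p\,\Delta\pi+C(|\Delta\xi|^2+|\Delta p|^2),\tag{7}$$

$$|\Delta\nu^T\nabla_ug(w)|\le C(|\Delta w|+|\Delta\xi|),\tag{8}$$

*where $w$ belongs to either point.*

*Proof.* If the multipliers were unbounded as $\rho\to0$, a normalized limit would give a nontrivial, nonnegative, vanishing combination of active gradients at some time. This contradicts the Interior Point Assumption. Membership in $N_\varepsilon(t)$ and (8) now follow from (4).

For two stationary points we have $\nu_1^Tg(w_2)\le0=\nu_1^Tg(w_1)$, and likewise with the indices exchanged. Expanding both inequalities to second order and adding gives

$$\Delta(\nu^T\nabla_wg)\Delta w\ge\Delta w^T\nabla^2_{ww}(\bar\nu^Tg)_*\Delta w-o(1)|\Delta w|^2,$$

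where $\bar\nu=(\nu_1+\nu_2)/2\in N_\varepsilon(t)$. If $i\in J_\varepsilon(t)$, then $g^i$ vanishes at both points, so $|\nabla_ug_*^i\Delta u|\le o(1)|\Delta u|+C|\Delta p|$. Using (4), we obtain

$$\begin{aligned}\Delta p\,\Delta\pi\ge{}&\Delta(\nabla_uH)\Delta u+\Delta u^T\nabla^2_{uu}(\bar\nu^Tg)_*\Delta u+\kappa\sum_{i\in J_\varepsilon(t)}|\nabla_ug_*^i\Delta u|^2\\&-o(1)|\Delta u|^2-C|\Delta p||\Delta w|.\end{aligned}\tag{9}$$

The vector $\Delta(\nabla_uH)$ differs from $\Delta u^T\nabla_{uu}^2H_*$ by at most $o(1)|\Delta u|+C(|\Delta\xi|+|\Delta p|)$. Hence (7) holds at each $t$ where (6) holds. These times are dense and $(\xi_*,u_*)$ is continuous, so (7) holds at every $t$ after $\rho$ is halved. □

**Lemma 2.** *Consider two solutions of* (2) *and* (4) *that are $\rho$-close at almost every $t$ and have the same value of $\lambda(1)^T-\nabla_x\Psi(x(1),p)$. If $\rho$ is small, then*

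$$\|\Delta\xi\|_\infty\le C(\|\Delta u\|_2+|\Delta p|),\qquad\tfrac\alpha2\|\Delta u\|_2^2\le\Delta p\int_0^1\Delta\pi\,dt+C|\Delta p|^2.\tag{10}$$

*Proof.* The first estimate follows from Gronwall's inequality. Integrating the derivative of $\Delta\lambda^T\Delta x$ gives

$$0=\Delta(\nabla_x\Psi)\Delta x(1)+\int_0^1\big[\Delta(\nabla_xH)\Delta x-\Delta\lambda^T\Delta f\big]dt.$$

Add this identity to the integral of (9). When $\Delta(\nabla_zH)\Delta z-\Delta\lambda^T\Delta f$ is linearized, the terms $\Delta\lambda^T\nabla_zf_*\Delta z$ cancel, leaving $\Delta z^T\nabla^2_{zz}H_*\Delta z$. Thus $\Delta p\int\Delta\pi$ is at least the left side of (5), evaluated at $\bar\nu$ and $\Delta z$, minus an error bounded by

$$o(1)\|\Delta u\|_2^2+C|\Delta p|(\|\Delta u\|_2+|\Delta p|).$$

The linearized state generated by $\Delta u$ differs uniformly from $\Delta x$ by at most $o(1)\|\Delta u\|_2+C|\Delta p|$. Substituting it for $\Delta x$ produces an error of the same form, and (5) completes the proof. □

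The next result is proved in the Appendix.

**Proposition 1.** *For small $\rho$, there is a compact interval $P$, with $p_*$ in its interior, such that each $p\in P$ has an extremal $(x_p,u_p,\lambda_p,\nu_p)$ that is stationary and $\rho/2$-close at every $t$. The triple $(x_p,u_p,\lambda_p)$ is unique among $\rho$-close extremals, and $(x_p,u_p)$ is a strict local minimizer for* (1).

Fix $\rho$ and $P$. By uniform continuity of $(\xi_*,u_*)$, there is a $\tau\in(0,1]$ such that Lemma 1 applies to the stationary points at $(t,p)$ and $(t',q)$ whenever $|t-t'|\le\tau$. Define

$$w(t,p)=(u_p(t),p),\qquad M(p)=1+\sup_{q\in P\setminus\{p\}}\frac{\|\xi_q-\xi_p\|_\infty}{|q-p|}.$$

**Corollary 1.**

(a) *The controls $u_p$ are Lipschitz continuous in $t$, uniformly in $p$.*

(b) *$M$ is integrable on $P$. The map $p\mapsto u_p$ is absolutely continuous into $L^2$, and $\|u_q-u_p\|_2=O(|q-p|)$ at almost every $p$.*

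(c) *For each $t$, $w(t,\cdot)$ is absolutely continuous and $\int_P|\partial_pw(t,p)|^2dp\le C$. In particular, $\|u_q-u_p\|_\infty\le C|q-p|^{1/2}$.*

*Proof.* Since the $\xi_p$ are uniformly Lipschitz, (a) follows from (7) with $\Delta p=0$. By (10), a suitable linear combination $\Phi(p)$ of $\int\pi_p\,dt$ and $p$ satisfies

$$\|\Delta u\|_2^2+\|\Delta\xi\|_\infty^2+|\Delta p|^2\le\Delta p\,\Delta\Phi.\tag{11}$$

Thus $\Phi$ is bounded and increasing. The Schwarz inequality for sums gives absolute continuity, and the $L^2$ estimate holds wherever $\Phi$ is differentiable. The weak type maximal inequality for $\Phi$ gives $\mu\{M>1+s\}\le C/s^2$. This proves (b).

By (7) and (11), $|\Delta w|^2\le\Delta p\,\Delta\Phi_t$ at each fixed $t$, where $\Phi_t(p)=2\pi_p(t)/\alpha+C\Phi(p)$. The functions $\Phi_t$ are uniformly bounded and increasing. Hence $w(t,\cdot)$ is absolutely continuous with $|\partial_pw|^2\le\Phi_t'$ almost everywhere, which proves (c). □

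## 3. Lower Bounds

Let $h(v,p)$ be a $C^2$ function on $R^2$ with $|\partial^2_{vv}h|\le1$, and consider

$$\begin{aligned}&\text{minimize}\quad\frac12\int_0^1\big[(v-x)^2+(y+1)^2\big]dt\\&\text{subject to}\quad\dot x=1,\quad x(0)=0,\quad v^2+h(v,p)\le y,\quad v^2-h(v,p)\le y,\end{aligned}\tag{12}$$

with control $u=(v,y)$. Both constraints are convex in $u$. The unique optimal control $u_p(t)$ is the projection of $(t,-1)$ onto the set $\{y\ge v^2+|h(v,p)|\}$, so it is continuous in $t$.

The assumptions of Section 2 hold at every $p_*$. The direction $(0,1)$ verifies the Interior Point Assumption. The linearized state is zero, so (5) and (6) hold with $\alpha=1$ and $\kappa=0$ for all nonnegative multipliers.

**Theorem 1.**

(a) *Let $k\ge2$, and let $\omega$ be a positive function with $\omega(\delta)\to0$ as $\delta\downarrow0$. There is an $h\in C^k$, with $|\partial_{vv}^2h|\le1$, for which the solutions of* (12) *satisfy*

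$$\limsup_{\delta\downarrow0}\frac{\|u_{p+\delta}-u_p\|_r}{\omega(\delta)\,\delta^{\gamma(k,r)}}=\infty\qquad\text{for every }p\in R\text{ and }r\in[1,\infty].\tag{13}$$

(b) *There is an $h\in C^\infty$, with $|\partial_{vv}^2h|\le1$, for which*

$$\limsup_{\delta\downarrow0}\ \delta^{-1}\|u_{p+\delta}-u_p\|_\infty=\infty\qquad\text{for every }p\in R.$$

*In both cases, the gradients of the constraints active at $u_p(t)$ are linearly independent for every $p$ and every $t\in(0,1]$.*

Taking $\omega(\delta)=1/|\log\delta|$ near zero in (a), we obtain one problem in which, at every $p$ and for every $r$, no exponent above $\gamma(k,r)$ is valid.

*Proof.* We give the control set a sequence of very shallow corners that oscillate rapidly with $p$. Each corner holds the optimal control for a short time and carries it along.

*Step 1 (Construction).* Put $c_j=4^{-j}$ for $j\ge0$. Choose $\sigma_j\in(0,c_j^2]$ with $\sigma_{2i}=\sigma_{2i+1}$. In case (a), take these numbers so small that $\omega(\delta)\le c_j^2$ for $\delta\le\sigma_j$. Let $\chi\in C^\infty(R)$ be positive on $(\frac12,3)$, zero elsewhere, and equal to 1 on $[\frac34,\frac54]$. Define

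$$z_j(p)=c_j\Big(1+\frac18\sin\Big(\frac p{\sigma_j}+\frac{j\pi}2\Big)\Big),\qquad h(v,p)=\sum_{j\ge0}(-1)^ja_j\,\chi(v/c_j)\,(v-z_j(p)).$$

Here $a_j=a\sigma_j^k$ in case (a), $a_j=a\sigma_j^{j+2}$ in case (b), and $a\in(0,1]$. (In this proof $\pi$ is the usual constant.)

Each derivative of order $i$ of the $j$th term is bounded by $C_ia_jc_j\sigma_j^{-i}$. Hence $h$ is $C^k$ in case (a) and $C^\infty$ in case (b), and $|\partial^2_{vv}h|\le1$ when $a$ is small. For $\frac34c_j\le v\le\frac54c_j$ we have $h=(-1)^ja_j(v-z_j(p))$.

*Step 2 (Independence).* For $z_{j+1}<v<z_j$, only the terms with indices $j$ and $j+1$ can be nonzero. At least one is nonzero, and each nonzero term has sign $(-1)^{j+1}$. Also, $h>0$ for $z_0<v<3$. Thus the zeros of $h(\cdot,p)$ in $(0,3)$ are the $z_j(p)$, and all are simple.

The function $\psi=v^2+|h|$ is convex and nonnegative, with $\psi(0)=\psi'(0)=0$. The optimal $v$ minimizes $(v-t)^2+(1+\psi(v))^2$, so $0<v\le t$ when $t>0$. If both constraints are active, then $h=0$, and their gradients $(2v\pm\partial_vh,-1)$ are independent. A single active gradient is nonzero.

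*Step 3 (Motion of the Corners).* At the corner $(z,z^2)$, where $z=z_j(p)$, the Kuhn–Tucker conditions read

$$\nu^1+\nu^2=1+z^2,\qquad t=\Theta(z)+(-1)^ja_j(\nu^1-\nu^2),\qquad\Theta(z)=3z+2z^3.$$

They have a nonnegative solution if $|t-\Theta(z)|\le a_j$. By convexity,

$$u_p(t)=(z_j(p),z_j(p)^2)\qquad\text{whenever}\quad|t-\Theta(z_j(p))|\le a_j.\tag{14}$$

Fix $p$. For each $i$, one of the indices $j=2i,\,2i+1$ satisfies $|\cos(p/\sigma_j+j\pi/2)|\ge1/\sqrt2$. Take such a $j$, sufficiently large, and put $\delta_j=a_j\sigma_j$. Between $p$ and $p+\delta_j$ the phase changes by $a_j$, so the cosine remains at least $\frac12$ in absolute value. Therefore

$$c_ja_j/16\le|z_j(p+\delta_j)-z_j(p)|\le c_ja_j/8.$$

Since $\Theta'\le4$ near zero, the time intervals in (14) for $p$ and $p+\delta_j$ have centers at most $a_j/2$ apart. They lie in $[0,1]$, and their intersection has length at least $a_j$. Consequently,

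$$\|u_{p+\delta_j}-u_p\|_r\ge\tfrac1{16}c_j\,a_j^{1+1/r}.\tag{15}$$

In case (a), $a_j=a^{1/(k+1)}\delta_j^{k/(k+1)}$ and $\omega(\delta_j)\le c_j^2$, so (15) implies (13). In case (b), (15) with $r=\infty$ gives a difference quotient of at least $c_j/(16\sigma_j)\ge1/(16c_j)$. □

Two further examples explain the form of the upper bound in Section 5. The first shows that exceptional parameter values must be allowed, even for quadratic constraints.

**Example 1.** Take $h=(v^2-p)/2$ in (12). For $p=0$, the optimal $v$ satisfies $4v+\frac92v^3=t$, so $v\le t/4$. For small $p>0$, the calculation in Step 3 gives $v=\sqrt p$ at $t=\Theta(\sqrt p)$. Thus $\|u_p-u_0\|_\infty\ge\frac14\sqrt p-\frac12p^{3/2}$, and the exponent in Corollary 1(c) is exact.

The second shows that coercivity for a single multiplier, which suffices for optimality in [3], does not even guarantee that perturbed solutions exist. Wachsmuth [14] used a related argument to prove nonexistence under a second-order condition on a convex cone. The example below has pure control constraints.

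**Example 2.** With $x,v\in R^2$ and $y\in R$, minimize $\int_0^1(|x|^2+y+y^2)\,dt$ subject to

$$\dot x=v,\qquad x(0)=0,\qquad|v|^2\le y,\qquad2p-|v|^2\le y.$$

At $p=0$, the zero solution satisfies the Interior Point Assumption. For the multiplier $\nu=(1,0)$, its second variation is $2\int(|x|^2+|v|^2+y^2)\,dt$.

For $p>0$ there is no local minimizer in $W^{1,\infty}\times L^\infty$. Suppose there were one, and put $\lambda(t)=2\int_t^1x$. Needle variations of small amplitude show that, for almost every $t$, the point $(v(t),y(t))$ locally minimizes $y+y^2+\lambda(t)^Tv$ over the control set. Rotations of $v$ preserve feasibility, so $\lambda^Tv\le0$. Then $2\int|x|^2=\int\lambda^Tv\le0$, and $x$, $v$, and $\lambda$ all vanish. However, near any feasible point $(0,y)$ there are feasible points with a smaller $y$, a contradiction.

## 4. Nearly Dependent Gradients

We return to problem (1). Let $W$ be a compact box containing all the points $w(t,p)$. After rescaling $g$ and $\nu$, we may suppose that $|\partial_pg|\le1$ on $W$. The *projection* of a set always means its projection onto the $p$-axis, and $g^J$ is the subvector with indices in $J$.

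We use the following standard consequence of definable choice and $C^1$ cell decomposition (see [5, Chapters 3, 6, 7] and [6]).

**Selection Property.** Let $Z_a\subset R^m\times R$ be a family of sets and $T_a$ a family of vector functions on them. Suppose both are semialgebraic, or globally subanalytic, jointly in $w$ and the finite-dimensional index $a$. Then there is an $N$, independent of $a$, such that the projection of $Z_a$ is a union of at most $N$ points and open intervals with the following property. On each interval there is a $C^1$ function $v$ such that $(v(p),p)\in Z_a$ and every component of $v(p)$ and of $T_a(v(p),p)$ is monotone, possibly constant.

The next lemma adapts the polynomial approximation argument of Yomdin [15] to constraint systems.

**Lemma 3.** *Let $e>0$, $K\ge1$, and $J\subset\{1,\dots,l\}$, and let $Z\subset W$ have diameter at most $d$. Suppose that at each $w\in Z$ we have $g^J(w)=0$ and, for some unit vector $y$,*

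$$y^T\partial_pg^J(w)\ge e,\qquad|y^T\nabla_ug^J(w)|\le2e/K.$$

*Then the projection of $Z$ is covered by $N$ intervals of length at most $C(d^k/e+d/K)$, where $N$ and $C$ are independent of $Z$, $d$, $e$, and $K$.*

*Proof.* Let $T$ be the Taylor polynomial of $g^J$ of degree $k-1$ at a point $w_0\in Z$. On $Z$ we have $|T|\le C_1d^k$ and $|\nabla T-\nabla g^J|\le C_1d^{k-1}$. If $C_1d^{k-1}\ge e/2$, then $d\le2C_1d^k/e$, and one interval suffices.

Otherwise, $Z$ lies in the set $Z'$ of points $w$ such that $|w-w_0|\le d$, $|T(w)|\le C_1d^k$, and, for some unit $y$,

$$y^T\partial_pT(w)\ge e/2,\qquad|y^T\nabla_uT(w)|\le2e/K+C_1d^{k-1}.$$

Regard $w_0$, the coefficients of $T$, and the four bounds as the index of a semialgebraic family. On an interval $I$ given by the Selection Property for $Z'$, the chain rule yields

$$\frac e2\le\Big|\frac{d}{dp}T(v(p),p)\Big|+\Big(\frac{2e}K+C_1d^{k-1}\Big)|v'(p)|.$$

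By monotonicity, the variations of $T(v(p),p)$ and $v(p)$ on $I$ are at most $Cd^k$ and $Cd$. Integration gives $e\,\mu(I)\le C(d^k+ed/K)$. □

For each $(t,p)$, let $J=J(t,p)$ be the set of constraints active at $w(t,p)$, and put $G=\nabla_ug^J$ and $b=\partial_pg^J$ at this point. Fix an orthonormal basis $\{y_j\}$ of eigenvectors of $GG^T$, with signs chosen so that $y_j^Tb\ge0$. Define

$$s_j=y_j^Tb\in[0,1],\qquad\theta_j=|y_j^TG|,\qquad K_j=s_j/\theta_j,$$

with $0/0=0$ and $s/0=\infty$ for $s>0$. Let $K_{\max}$ be the largest $K_j$, or zero if $J$ is empty.

The number $K_j$ is the speed that the $j$th combination of constraints imposes on the control. The next lemma shows that a combination with small $s_j$ cannot move the control far, whatever its speed.

**Lemma 4.** *Suppose that $J(t,p)=J(t',q)$, $|t-t'|\le\tau$, and $0\le e,K<\infty$. If at $(t,p)$ every $j$ satisfies $s_j\le e$ or $K_j\le K$, then, with $\ell=|q-p|$,*

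$$|w(t',q)-w(t,p)|\le C\big(\sqrt{e\ell}+(K+M(p))\ell+|t-t'|\big).\tag{16}$$

*Moreover, for each $t$ and almost every $p$, the number $K_{\max}(t,p)$ is finite and*

$$|\partial_pw(t,p)|\le C(K_{\max}(t,p)+M(p)).\tag{17}$$

*Proof.* Put $d=|\Delta w|$ and $\zeta=M(p)\ell+|t-t'|$, so that $|\Delta\xi|+\ell\le C\zeta$. Both multipliers vanish outside $J$. Hence $\Delta\nu=\sum\beta_jy_j$ with $|\beta_j|\le C$, and $|\Delta\pi|\le\sum|\beta_j|s_j+Cd$.

The vectors $y_j^TG$ are orthogonal, so (8) gives $\theta_j|\beta_j|\le C(d+\zeta)$. Each term $|\beta_j|s_j$ is therefore at most $Ce$ or $CK(d+\zeta)$. By (7),

$$d^2\le C\big(e\ell+K\ell(d+\zeta)+\zeta d+\zeta^2\big),$$

which implies (16).

Now fix $t$. At an interior point of $P$ where $w(t,\cdot)$ is differentiable, each active $g^i(w(t,\cdot))$ has a maximum. Thus $G\,\partial_pu+b=0$, and all the $K_j$ are finite. There are finitely many active sets, so all but countably many $p$ are limits of points $q\ne p$ with $J(t,q)=J(t,p)$. Apply (16) along such a sequence, with $t'=t$, $e=0$, and $K=K_{\max}$, to obtain (17). □

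## 5. Stability at Almost Every Parameter

The following result shows that the exponents of Theorem 1 are exact.

**Theorem 2.** *In problem* (1), *let $\Psi,\varphi,f\in C^2$ and $g\in C^k$, $k\ge2$. Suppose that $u_*$ is continuous and that the Interior Point and Coercivity Assumptions hold. Then the map $p\mapsto u_p$ of Proposition 1 is absolutely continuous from $P$ into $L^r$ for each $1\le r<k$. For almost every $p\in P$, as $q\to p$,*

$$\|u_q-u_p\|_r=\begin{cases}O(|q-p|)&\text{if }1\le r<k,\\O(|q-p|^\beta)&\text{if }k\le r\le\infty\text{ and }\beta<\gamma(k,r).\end{cases}$$

*When $k=2$, the value $\beta=\gamma(2,r)$ is permitted. When $g$ is real analytic, $\|u_q-u_p\|_\infty=O(|q-p|)$ at almost every $p$.*

*Proof.* In Steps 1–3 we suppose that $k\ge3$, and we bound $\|\partial_pw(\cdot,p)\|_r$ by an integrable function of $p$. We sort the points $(t,p)$ by the speed $K$ and the size $e$ of a dominant combination of constraints. Lemma 4 confines each class to a set of small diameter over any short parameter interval. Lemma 3 then confines it to shorter intervals, and the two lemmas are applied alternately.

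The number $\Lambda\ge2$ is chosen in Step 2. Constants $C$ are independent of $\Lambda$, while constants $C_\Lambda$ may depend on it.

*Step 1 (Decomposition).* For $e\in\{1,\frac12,\frac14,\dots\}$ and $K\in\{1,2,4,\dots\}$, let $E(e,K)$ be the set of $(t,p)$ such that

- for some $i$, $e\le s_i<2e$ and $K\le K_i<2K$;
- for every $j$, $s_j\le2e$ or $K_j\le2K/\Lambda$;
- $M(p)\le2K/\Lambda$.

We claim that, for each $t$ and almost every $p$,

$$|\partial_pw(t,p)|\le C_\Lambda\Big(M(p)+\sum_{e,K}K\,1_{E(e,K)}(t,p)\Big).\tag{18}$$

By (17), we may assume $0<K_{\max}<\infty$. Start with an index $i$ for which $K_i=K_{\max}$. Whenever some $j$ satisfies $s_j>s_i$ and $K_j>K_i/\Lambda$, replace $i$ by $j$. Since $s_i$ increases, this process stops after fewer than $l$ replacements, and then $K_i\ge\Lambda^{-l}K_{\max}$.

If $K_i\le\Lambda M(p)$, then (18) follows from (17). Otherwise $(t,p)\in E(e,K)$ for the dyadic values determined by $s_i$ and $K_i$, and (18) follows again.

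*Step 2 (Covering).* Fix $e$ and $K$, and put

$$\sigma=e^{1/(k-1)},\qquad\delta=e/K^2.$$

Given $\eta>0$, we show that $\Lambda$ can be chosen, independently of $e$ and $K$, with the following property. For each interval $S\subset[0,1]$ of length at most $\tau e/K$, the projection of $E(e,K)\cap(S\times P)$ lies in a finite union of intervals $F_S\subset P$ with

$$\mu(F_S)\le C_\Lambda\,\sigma^{-1}\delta^{1-\eta}.\tag{19}$$

It suffices to treat the part $E'$ of $E(e,K)\cap(S\times P)$ with one given active set. Fix $t_0\in S$ and put $\ell_0=\sigma/\Lambda^2$. By Corollary 1(c), $P$ can be divided into at most $C/\ell_0$ intervals, on each of which $\int|\partial_pw(t_0,p)|^2dp\le\ell_0$. Each has length at most $\ell_0$, since $|\partial_pw|\ge1$.

Let $I$ be a subinterval of one of them, with

$$\mu(I)\le\ell,\qquad\Lambda^2\delta\le\ell\le\ell_0.$$

Let $d$ be the diameter of $Z=\{w(t,p):(t,p)\in E',\ p\in I\}$. We estimate $d$ in two ways. Since $e/K=\sqrt{e\delta}\le\sqrt{e\ell}\le K\ell/\Lambda$, Lemma 4 and the definition of $E(e,K)$ give

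$$d/K\le C\ell/\Lambda.$$

On the other hand, the Schwarz inequality at $t_0$, Corollary 1(a), and the inequality $e\le\sigma$ give $d\le\sqrt{\ell_0\ell}+Ce/K\le C\sqrt{\sigma\ell}$. Since $k\ge3$,

$$d^k/e\le C\ell\,(\ell/\sigma)^{k/2-1}\le C\ell/\Lambda.$$

At each point of $Z$, the vector $y_i$ satisfies the hypotheses of Lemma 3, because $\theta_i=s_i/K_i\le2e/K$. Hence the projection of $Z$ is covered by $N_1$ subintervals of $I$ of length at most $\ell/\Lambda$, where $N_1$ is independent of $\Lambda$.

Choose $\Lambda$ so that $\Lambda^\eta\ge N_1$. Starting from $\ell_0$, apply this subdivision $j$ times, where $j\ge0$ is the least integer with $\ell_0\Lambda^{-j}<\Lambda^2\delta$. Then $\Lambda^j\le1/\delta$, so $N_1^j\le\delta^{-\eta}$. We are left with at most $C\ell_0^{-1}\delta^{-\eta}$ intervals of length less than $\Lambda^2\delta$. This proves (19).

*Step 3 (Summation).* It is enough to consider $k-1\le r<k$. Divide $[0,1]$ into at most $CK/e$ intervals $S$ as in Step 2, and let $\mathcal R=\mathcal R(e,K)$ be the union of the sets $S\times F_S$. This is a finite union of rectangles containing $E(e,K)$. By (19), its area and the measure of its projection are at most

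$$C_\Lambda\delta^{-\eta}\sigma^{k-2}K^{-2}\qquad\text{and}\qquad C_\Lambda\delta^{-\eta}\min\{1,(\sigma K)^{-1}\},$$

respectively. Let $\mathcal R_p$ be its section at $p$. Hölder's inequality gives

$$\int_PK\mu(\mathcal R_p)^{1/r}dp\le C_\Lambda\delta^{-\eta}\Big[K^{1-2/r}\sigma^{(k-2)/r}\min\{1,(\sigma K)^{-1}\}^{1-1/r}\Big].\tag{20}$$

Put $X=\max\{K,1/\sigma\}$. If $\sigma K\le1$, the bracket is at most $\sigma^{k/r-1}=X^{1-k/r}$, since $r\ge2$. If $\sigma K\ge1$, it equals $K^{-1/r}\sigma^{(k-1)/r-1}$, which is at most $X^{1-k/r}$, since $r\ge k-1$.

Also, $\delta=\sigma^{k-1}K^{-2}\ge X^{-(k+1)}$. If $\eta$ is chosen with $(k+1)\eta<k/r-1$, then (20) is bounded by a constant times a fixed negative power of $X$. These bounds are summable over all dyadic $e$ and $K$. Together with Corollary 1(b), this shows that

$$\Gamma(p)=M(p)+\sum_{e,K}K\mu(\mathcal R(e,K)_p)^{1/r}$$

is integrable. By (18) and Minkowski's inequality,

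$$\|u_q-u_p\|_r\le C_\Lambda\Big|\int_p^q\Gamma\Big|.$$

This gives absolute continuity in $L^r$, and Lipschitz stability at each Lebesgue point of $\Gamma$. For $k=2$, these conclusions hold for $r\le2$ by Corollary 1(b).

*Step 4 (Interpolation).* The function $v=u_q-u_p$ is bounded and Lipschitz, uniformly in $p$ and $q$. Hence $|v|\ge\frac12\|v\|_\infty$ on an interval of length at least $\|v\|_\infty/C$, and so $\|v\|_\infty\le C\|v\|_s^{s/(s+1)}$. For $r\ge s$,

$$\|v\|_r\le\|v\|_\infty^{1-s/r}\|v\|_s^{s/r}\le C\|v\|_s^{\gamma(s,r)}.$$

Let $s$ increase to $k$ along a sequence, or take $s=2$ when $k=2$. This proves the stated estimates outside one null set.

*Step 5 (Analytic Constraints).* For fixed $J$, let $Z_K$ be the set of $w\in W$ at which $g^J=0$ and $y^T\partial_pg^J>K|y^T\nabla_ug^J|$ for some $y$. This family is globally subanalytic. Along a curve given by the Selection Property, differentiation of $g^J(v(p),p)=0$ shows that $|v'|>K$. Since the components of $v$ are monotone and bounded, each interval has length at most $C/K$.

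Let $B_K$ be the closure of the union over $J$ of the projections of these sets. Then $\mu(B_K)\le C/K$, so almost every $p$ lies outside some $B_K$. In a neighborhood of such a $p$, we have $K_{\max}\le K$ for all $t$. By (17),

$$\|u_q-u_p\|_\infty\le C\Big|\int_p^q(K+M)\Big|$$

for $q$ near $p$. The right side is $O(|q-p|)$ at each Lebesgue point of $M$. □

**Remark.** For $C^\infty$ constraints, Theorem 2 gives Lipschitz stability in every $L^r$ with $r<\infty$ at almost every parameter. By Theorem 1(b), the $L^\infty$-norm used in [3] is the only $L^r$-norm in which it can fail everywhere.

## Appendix. Existence of Solutions

We prove Proposition 1.

*Step 1 (Quadratic Growth).* This step uses the complementarity argument of [3, Theorem 1]. Let $(\xi,u,\nu,p)$ be stationary and $\rho$-close at $t$. Let $u'=u+\Delta u$ satisfy $g(u',p)\le0$ and $|\Delta u|\le\rho$. For $i\in J_\varepsilon(t)$ we have $\nu^i>\varepsilon$ and $g^i(u,p)=0$. Hence $g^i(u',p)=o(1)$ and $|\nabla_ug_*^i\Delta u|\le|g^i(u',p)|+o(1)|\Delta u|$. For small $\rho$, it follows that

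$$-\nu^Tg(u',p)\ge\frac\kappa2\sum_{i\in J_\varepsilon(t)}|\nabla_ug_*^i\Delta u|^2-o(1)|\Delta u|^2.\tag{21}$$

Expanding $\hat H=H+\nu^Tg$ about $u$ and using (6) and (21), we obtain

$$H(x,u',\lambda,p)-H(x,u,\lambda,p)\ge\tfrac\alpha4|\Delta u|^2.\tag{22}$$

As in Lemma 1, this holds for every $t$ after $\rho$ is halved.

Similarly, let $z'=z+\Delta z$ be a feasible process near a $\rho$-close extremal. The difference of their costs equals

$$\Delta\Psi-\nabla_x\Psi\,\Delta x(1)+\int_0^1\big[\hat H(z')-\hat H(z)-\nabla_z\hat H(z)\Delta z-\nu^Tg(u',p)\big]dt.$$

Expand to second order, use (21), and replace $\Delta x$ by the linearized state. By (5), the result is at least $(\alpha/2-o(1))\|\Delta u\|_2^2$. Thus every $\rho$-close extremal is a strict local minimizer. Uniqueness follows from Lemma 2.

*Step 2 (Elimination of the Control).* By continuity and the bound on the multipliers, $(\xi_*(t),u_*(t),p_*)$ is stationary, with some multiplier, for every $t$. Consider minimizing $H(x,\cdot,\lambda,p)$ over

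$$\{u:\ g(u,p)\le0,\ |u-u_*(t)|\le\rho\}.$$

At $(\xi_*(t),p_*)$, the unique minimizer is $u_*(t)$, by (22). If $(t_i,\xi_i,p_i)\to(t,\xi_*(t),p_*)$, the Interior Point Assumption supplies feasible points converging to $u_*(t)$. Hence minimizers exist for large $i$, and they converge to $u_*(t)$.

By compactness, for $(\xi,p)$ in a thin tube about $(\xi_*(t),p_*)$, the minimizers are $\rho/2$-close and satisfy the interior point condition. They are therefore stationary. By (7), the minimizer $U(t,\xi,p)$ is unique, jointly continuous, and Lipschitz in $\xi$. We attach to it the multiplier of least norm, which is a Borel function.

*Step 3 (Shooting).* Substitute $u=U(t,\xi,p)$ in (2). For $\lambda(0)$ in a small closed ball $B$ about $\lambda_*(0)$, and for $p$ near $p_*$, the initial value problem has a unique solution in the tube. This solution depends continuously on $(\lambda(0),p)$. Define

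$$F_p(\lambda(0))=\lambda(1)-\nabla_x\Psi(x(1),p)^T.$$

The map $F_{p_*}$ vanishes at the center of $B$, and it is injective by Lemma 2. A continuous injection of a closed ball in $R^n$ into $R^n$ has Brouwer degree $\pm1$ at the image of the center [10]. The degree is unchanged by small uniform perturbations, so $F_p$ has a zero in $B$ for all $p$ near $p_*$. This zero gives the required extremal. □
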